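# Uniform Estimation of Convexities under Product Distributions: The Exponent Is 8/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of estimating the probabilities of all events in a family from samples of an unknown product distribution on $d$ coordinates. Holzman, Moran and Shlimovich (2026) asked for its optimal sample complexity in terms of $d$ and the linear VC dimension. The known dependence on $d$ lies between $d$ and $d^2$. We determine the exponent for *convexities* (intersection-closed families) of linear VC dimension two, a class that contains their main examples. The worst-case sample complexity at accuracy $\varepsilon$ is $d^{8/5+o(1)}/\varepsilon^2$, and the product of the empirical marginals attains it. The lower bound is built from dense graphs without six-cycles. The upper bound rests on a new combinatorial theorem: an $n\times n$ Boolean matrix without an induced six-cycle has factorization norm at most $n^{1/6+o(1)}$.

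## 1 Introduction

In the uniform estimation problem, a learner observes independent samples from an unknown distribution and must approximate the probability of every event in a given family. When the distribution is arbitrary, the VC dimension of the family determines the sample complexity.

Much richer families can be handled when the coordinates of the data are independent. The learner can then estimate each marginal separately and compute probabilities under the product of the estimates. What matters in this case is the *linear VC dimension*, the largest number of points on an axis-parallel line that the family shatters. For example, the convex sets in $\mathbb R^d$ have infinite VC dimension for $d\ge2$, but their linear VC dimension is two.

Holzman et al. (2026) asked how the sample complexity depends on the number of coordinates. Replacing the marginals one at a time gives an upper bound quadratic in $d$, whereas their lower bound is linear. Their main examples of estimable families are the convex and stair-convex sets, and their lower bound uses all subsets of $\{0,1\}^d$. All three families contain the whole space, are closed under intersection, and have linear VC dimension two.

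We answer the question for this class of families. Neither known bound is tight: the correct exponent of $d$ is $8/5$. The exponent comes from extremal graph theory. A convexity of linear VC dimension two contains no induced six-cycle on any line, and we show that the densest graphs without six-cycles give the hardest instances.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 present the upper and lower bounds, and Section 6 states what remains open. All proofs are in the appendices.

## 2 Related Work

Two bodies of work are relevant. The first concerns learning under product distributions. Cai and Daskalakis (2017) analyzed the product of the empirical marginals by a hybrid argument. Livni and Mansour (2019), Coregliano and Malliaris (2024) and Holzman et al. (2026) characterized uniform estimation by VC dimensions of one-dimensional sections. Guo et al. (2021) obtained bounds nearly linear in $d$ for bounded alphabets and for strongly monotone problems. We assume neither.

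The second concerns discrepancy and the factorization norm $\gamma_2$, which agrees with hereditary discrepancy up to logarithmic factors (Matoušek et al. 2020). A set system of VC dimension two on $n$ points has discrepancy $O(n^{1/4})$, and this is tight (Matoušek 1995). Balla et al. (2025) determined $\gamma_2$ up to constants for matrices without four-cycles. Hunter et al. (2025) bounded the number of edges of graphs that exclude both an induced cycle and a fixed biclique. These last two results require sparsity. Our matrices may contain arbitrarily large overlapping blocks of ones, and most of the proof deals with such blocks.

We also use several known techniques: symmetrization with a quadratic offset (Liang et al. 2015), the comparison of matrix norms with determinants (Lovász et al. 1986; Matoušek et al. 2020), and a recursion in the style of multi-level partition trees (Matoušek 1992). The lower bound uses the graphs of Wenger (1991), two-lifts (Bilu and Linial 2006), and the Poisson Boolean model of stochastic geometry.

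## 3 Problem Formulation

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, and let $\mathcal F$ be a family of measurable subsets of $\mathcal X$. A *line* is obtained by fixing all coordinates but one. The linear VC dimension $\mathrm{LVC}(\mathcal F)$ is the largest size of a subset of a line that $\mathcal F$ shatters.

We call $\mathcal F$ a *convexity* if it contains $\mathcal X$ and is closed under finite intersections. A convexity has $\mathrm{LVC}(\mathcal F)\le2$ exactly when, among any three points of a line, one lies *between* the other two. This means that every member of $\mathcal F$ containing the other two also contains it.

The learner receives $m$ independent samples from an unknown $P=P_1\otimes\dots\otimes P_d$ and outputs a number $\hat P(F)$ for each $F\in\mathcal F$. Let $m_{\mathcal F}(\varepsilon,\delta)$ be the least $m$ for which some learner guarantees
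$$\Pr\Big[\sup_{F\in\mathcal F}|\hat P(F)-P(F)|\le\varepsilon\Big]\ge1-\delta$$
for every product distribution $P$. We adopt the usual measurability convention that the supremum can be taken over a countable subfamily.

A Boolean matrix is *hexagon-free* if it has no $3\times3$ submatrix that, after reordering, has zeros on the diagonal and ones elsewhere. Equivalently, its bipartite graph has no induced six-cycle. If $\mathcal F$ is a convexity with $\mathrm{LVC}(\mathcal F)\le2$, its incidence matrix on every line is hexagon-free. Otherwise three members, their intersections and $\mathcal X$ would shatter three points of the line.

Given probability weights $\mu,\nu$ on the rows and columns of a matrix $M$, let $\|M\|_{\mu,\nu}$ be the sum of the singular values of $\big(\sqrt{\mu(x)\nu(k)}\,M(x,k)\big)_{x,k}$. We define
$$\gamma(M)=\max_{\mu,\nu}\|M\|_{\mu,\nu}.$$
This is the standard dual formula for $\gamma_2(M)$. The *size* of a matrix is the smaller of its two dimensions. We write $\circ$ for the entrywise product, and a *$T$-product* is an entrywise product of $T$ hexagon-free matrices.

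## 4 Uniform Estimation with the Product of Empirical Marginals

The estimator is shown in Algorithm 1. It has no tuning parameter.

> **Algorithm 1: Product of empirical marginals**
> 1. For each $i\in[d]$, let $\hat P_i$ be the empirical distribution of the $i$-th coordinates of the samples.
> 2. Output $\hat P(F)=(\hat P_1\otimes\dots\otimes\hat P_d)(F)$ for each $F\in\mathcal F$.

**Theorem 1.** *For every $\eta>0$ there is $C_\eta$ such that the following holds. If $\mathcal F$ is a convexity with $\mathrm{LVC}(\mathcal F)\le2$, then Algorithm 1 satisfies*
$$\mathbb E\sup_{F\in\mathcal F}|\hat P(F)-P(F)|\le C_\eta\sqrt{d^{8/5+\eta}/m},$$
*and*
$$m_{\mathcal F}(\varepsilon,\delta)\le C_\eta\,\frac{d^{8/5+\eta}+d\log(1/\delta)}{\varepsilon^2}.$$

Appendix B contains the proof. The earlier bounds are as follows.

**Proposition 1** (Holzman et al. 2026). *If $\mathrm{LVC}(\mathcal F)=g$, then $m_{\mathcal F}(\varepsilon,\delta)=O\big(d^2(g+\log(1/\delta))/\varepsilon^2\big)$. The family of all subsets of $\{0,1\}^d$ requires $\Omega(d/\varepsilon)$ samples.*

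The quadratic bound adds up the worst-case errors of the $d$ coordinates. We show that these worst cases cannot all occur together, because an event chosen from the data cannot depend strongly on every marginal sample. To exploit this, we approximate the sections of $\mathcal F$ by low-dimensional subspaces. The next theorem supplies such subspaces and is our main technical result.

**Theorem 2.** *For every $\eta>0$ and $T\ge1$ there is $C$ such that every $T$-product $W$ of size at most $n$ satisfies $\gamma(W)\le Cn^{1/6+\eta}$.*

We prove it in Appendix C. Theorem 1 needs only $T=1$, but the induction requires all $T$. By Matoušek et al. (2020), Theorem 2 also shows that a convexity of VC dimension two on $n$ points has discrepancy at most $n^{1/6+o(1)}$, compared with $n^{1/4}$ for general classes of that dimension.

## 5 Lower Bounds from Extremal Graphs

The *crown* of order $g+1$ is the graph $K_{g+1,g+1}$ minus a perfect matching. Any dense regular graph without a crown gives a hard convexity.

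**Theorem 3.** *There are absolute constants $c,\varepsilon_0,d_0>0$ such that the following holds. Let $g,D\ge2$. Suppose that some $D$-regular bipartite graph with $n$ vertices on each side has no crown of order $g+1$ as a subgraph. Then for every $d\ge\max(d_0,n^2/D)$ there is a convexity $\mathcal F$ on a product of $d$ finite sets with $\mathrm{LVC}(\mathcal F)\le g$ and*
$$m_{\mathcal F}(\varepsilon,1/2)\ge c\,nd/\varepsilon^2\qquad\text{for all }\varepsilon\le\varepsilon_0.$$

The crown of order three is the six-cycle, which leads to a bound matching Theorem 1.

**Corollary 1.** *For all sufficiently large $d$, some convexity with $\mathrm{LVC}(\mathcal F)\le2$ has $m_{\mathcal F}(\varepsilon,1/2)=\Omega(d^{8/5}/\varepsilon^2)$ for all $\varepsilon\le\varepsilon_0$. Hence the worst-case sample complexity of such convexities is $d^{8/5+o(1)}/\varepsilon^2$.*

Both statements are proved in Appendix D. The lower bound holds for every estimator. It also shows that the exponent $1/6$ in Theorem 2 is optimal, since a smaller one would improve Theorem 1.

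Theorem 3 identifies an obstacle to the next case. The crown of order four is the graph of the three-dimensional cube. An upper bound with exponent below $12/7$ for convexities with $\mathrm{LVC}(\mathcal F)\le3$ would imply that regular bipartite cube-free graphs have $O(n^{8/5-c'})$ edges for some $c'>0$. For such graphs, this would improve the classical bound of Erdős and Simonovits (1970).

## 6 Conclusions

For convexities of linear VC dimension two, uniform estimation under product distributions takes $d^{8/5+o(1)}/\varepsilon^2$ samples in the worst case. The product of the empirical marginals achieves this rate.

This does not settle every case of the question of Holzman et al. (2026). Corollary 1 is also a lower bound for unrestricted families of linear VC dimension two, but our matching upper bound uses closure under intersection. The exact exponent without that assumption remains open, as do larger linear VC dimensions and the removal of the $o(1)$ term.

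## Appendix A: Preliminaries

The letter $C$ denotes constants that may change from line to line. We begin with three known results.

**Lemma 1** (Sauer's lemma; Haussler and Welzl 1987; Haussler 1995). *Let $H$ be a class of VC dimension at most two on a finite probability space, and let $0<\sigma\le1$.*

1. *$H$ has at most $(t+1)^2$ traces on any $t$ points.*
2. *Some set of at most $C\sigma^{-2}$ points meets every set of the form $h\setminus h'$ or $h\triangle h'$, with $h,h'\in H$, whose measure exceeds $\sigma$.*
3. *$H$ contains a $\sigma$-cover of itself in $L_2$ with at most $(C/\sigma)^4$ elements.*

**Lemma 2** (Marcus et al. 2015). *The nonzero entries of the biadjacency matrix of a $D$-regular bipartite graph can be given signs so that its operator norm is at most $2\sqrt D$.*

**Lemma 3** (Rudelson and Vershynin 2013). *There is an absolute $c>0$ such that, for every nonzero matrix $M$, every vector $y$ and a uniformly random sign vector $\xi$,*
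$$\Pr\big[\|M\xi-y\|_2<\tfrac12\|M\|_F\big]\le2\exp\big(-c\|M\|_F^2/\|M\|_{\rm op}^2\big).$$

For a Boolean matrix $A$, write $x\sim k$ when $A(x,k)=1$. Hexagon-freeness is preserved by transposing, taking submatrices, repeating rows or columns, and adding zero rows or columns. It is also preserved by direct sums, because a six-cycle is connected. Both the rows and the columns of a hexagon-free matrix form classes of VC dimension at most two.

**Lemma 4.** *Let $A$ be hexagon-free.*

1. *Among any three columns, the entrywise product of some two is at most the third. The same holds for rows.*
2. *Suppose $x\not\sim h$. If $y_i\sim h$, $x\sim k_i$ and $y_i\sim k_i$ for $i=1,2$, then $y_1\sim k_2$ or $y_2\sim k_1$.*

*Proof.* If part 1 fails, the three rows witnessing the failure give the forbidden submatrix. If part 2 fails, the rows $(x,y_2,y_1)$ and columns $(h,k_1,k_2)$ give it. ∎

The last lemma reduces general weights to uniform weights on square submatrices.

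**Lemma 5.** *Let $s_1\ge s_2\ge\cdots$ be the singular values in the definition of $\|M\|_{\mu,\nu}$. Let $\Gamma_j$ be the largest norm, under uniform weights, of a $j\times j$ submatrix of $M$. Then $s_j\le e\Gamma_j/j$. In particular, if $M$ has size $n$, then $\gamma(M)\le e\log(en)\max_{j\le n}\Gamma_j$.*

*Proof.* Apply the Cauchy–Binet formula to the $j$-th elementary symmetric polynomial of the $s_i^2$. It gives
$$s_j^{2j}\le\sum_{|Y|=|K|=j}\det(M_{Y,K})^2\prod_{x\in Y}\mu(x)\prod_{k\in K}\nu(k)\le\frac{\max_{Y,K}\det(M_{Y,K})^2}{(j!)^2}.$$
The AM–GM inequality for singular values gives $|\det M_{Y,K}|^{1/j}\le\Gamma_j$. Finally, $j!\ge(j/e)^j$. ∎

## Appendix B: Proof of Theorem 1

Fix a small $\eta>0$. Constants in this appendix may depend on $\eta$. Call a class *hexagon-free* if its incidence matrix is. On $\mathbb R^m$ we use the inner product $\langle u,v\rangle=\frac1m\sum_ju_jv_j$ and its norm.

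**Lemma 6.** *Let $H\subseteq\{0,1\}^m$ be hexagon-free and let $r\ge1$ be an integer. Some subspace of dimension at most $Cr\log(er)$ is within distance $Cr^{-1/3+\eta}$ of every member of $H$.*

*Proof.* Take a $1/r$-cover $H_0\subseteq H$ with at most $(Cr)^4$ elements. Regard any nonempty subset of $H_0$ as the columns of a matrix with uniform weights. Theorem 2 and Lemma 5 give $s_j\le Cj^{-5/6+\eta}$. The mean squared distance of these columns to the best $r$-dimensional subspace is therefore
$$\sum_{j>r}s_j^2\le Cr^{-2/3+2\eta}.$$
At least half of the columns are within distance $Cr^{-1/3+\eta}$ of that subspace. Remove them and repeat. After $O(\log(er))$ rounds no column of $H_0$ remains, and the sum of the subspaces has the required properties. ∎

**Lemma 7.** *Let $H$ be a finite hexagon-free class of indicator functions, and let $\bar\phi$ be a fixed bounded function. Let $\hat Q$ be the empirical distribution of $m$ samples from $Q$. For every $\lambda>0$ and integer $r\ge1$, and for either sign,*
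$$\mathbb E\sup_{f\in\operatorname{conv}(H)-\bar\phi}\Big[\pm(\hat Q-Q)f-\lambda(\hat Q+Q)f^2\Big]\le C\log(er)\Big(\frac r{\lambda m}+\frac{r^{-1/3+\eta}}{\sqrt m}\Big).$$

*Proof.* By Jensen's inequality, we may replace $Q$ with the empirical distribution of an independent sample. The quadratic term is unchanged when corresponding points of the two samples are exchanged, so we may insert independent random signs in the linear term. Split the supremum between the two samples. Then replace the signs by $\sqrt{\pi/2}$ times standard Gaussians, again by Jensen's inequality. The left side is at most
$$2\,\mathbb E\sup_f\Big[\sqrt{\pi/2}\,\langle G,f\rangle-\lambda\|f\|^2\Big],$$
where $G$ is a standard Gaussian vector and $f$ is identified with its values on the sample.

Condition on the sample, and let $\Pi$ be the orthogonal projection onto the subspace from Lemma 6. We have
$$\sqrt{\pi/2}\,\langle\Pi G,f\rangle-\lambda\|f\|^2\le\frac\pi{8\lambda}\|\Pi G\|^2,\qquad\mathbb E\|\Pi G\|^2=\frac{\operatorname{rank}\Pi}m.$$
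In the remaining term $\langle G,(I-\Pi)f\rangle$, the contribution of $\bar\phi$ has mean zero, and the supremum over $\operatorname{conv}(H)$ is attained on $H$. The set $(I-\Pi)H$ has radius at most $Cr^{-1/3+\eta}$ and covering numbers at most $(C/\sigma)^4$. Dudley's entropy bound gives
$$\mathbb E\max_{h\in H}\langle G,(I-\Pi)h\rangle\le Cr^{-1/3+\eta}\sqrt{\log(er)/m}.\qquad∎$$

*Proof of Theorem 1.* By monotone convergence, it suffices to treat finite subfamilies of $\mathcal F$. Let $S_i$ be the list of $i$-th coordinates of the samples, let $S=(S_1,\dots,S_d)$, and let $F_S$ maximize $\hat P(F)-P(F)$. Define
$$P_{i,t}=(1-t)P_i+t\hat P_i,\qquad L(t)=\mathbb E\big[(P_{1,t}\otimes\dots\otimes P_{d,t})(F_S)\big].$$
We must bound $L(1)-L(0)$.

Fix $t\in(0,1)$ and, given $S$, draw $x$ from $\bigotimes_iP_{i,t}$. The pairs $(S_i,x_i)$ are independent, and $x_i$ has law $P_i$. Given $x_i$, the list $S_i$ is a fresh sample in which, with probability $t$, a uniformly chosen entry is replaced by $x_i$. Using these conditional laws, define
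$$\phi_i(x;S_i)=\mathbb E[\mathbf 1_{F_S}(x)\mid x,S_i],\qquad\bar\phi(x)=\mathbb E[\mathbf 1_{F_S}(x)\mid x].$$
The conditional law of $(S_j)_{j\ne i}$ does not involve $x_i$. Thus, for fixed $x_{-i}$ and $S_i$, the function $x_i\mapsto\phi_i(x;S_i)$ is a convex combination of sections of $\mathcal F$ on one line.

Write $f_i=\phi_i-\bar\phi$, regarded as a function of $x_i$. Since $\bar\phi$ does not depend on $S_i$, differentiation gives
$$L'(t)=\sum_i\mathbb E_{x_{-i}}\mathbb E_{S_i}(\hat P_i-P_i)f_i.\tag{1}$$

Given $x$, the lists $S_i$ are independent. The variables $\phi_i-\bar\phi$ are therefore projections of $\mathbf 1_{F_S}(x)-\bar\phi(x)$ onto mutually orthogonal subspaces. An indicator has variance at most $1/4$, so $\sum_i\mathbb E\,P_{i,t}f_i^2\le1/4$. With $t_0=\min(t,1-t)$, this implies
$$\sum_i\mathbb E_{x_{-i}}\mathbb E_{S_i}(\hat P_i+P_i)f_i^2\le\frac1{4t_0}.\tag{2}$$

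Apply Lemma 7 for each $i$ and $x_{-i}$. By (1) and (2),
$$L'(t)\le\frac\lambda{4t_0}+Cd\log(er)\Big(\frac r{\lambda m}+\frac{r^{-1/3+\eta}}{\sqrt m}\Big).$$
Choose $\lambda=\sqrt{t_0dr/m}$ and $r=\lceil d^{3/5}\rceil$. Since $t_0^{-1/2}$ is integrable,
$$L(1)-L(0)\le Cd^{4/5+\eta}\log(ed)/\sqrt m.$$
The other sign in Lemma 7 bounds the deviation in the opposite direction. As $\eta$ is arbitrary, the first claim follows.

The sample consists of $dm$ independent coordinates, and changing one changes the supremum by at most $1/m$. By McDiarmid's inequality, the supremum exceeds its mean by more than $\sqrt{d\log(1/\delta)/(2m)}$ with probability at most $\delta$. This proves the second claim. ∎

## Appendix C: Proof of Theorem 2

Rows and columns carry positive weights $\mu,\nu$. The *density* $|A|$ of a Boolean matrix is the $\mu\times\nu$ weight of its ones. We write $N^{o(1)}$ for a quantity that is at most $C_\eta N^\eta$ for every $\eta>0$, uniformly over matrices and weights.

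The proof uses two decompositions. Lemma 10 reduces the number of distinct rows or columns, leaving a sparse remainder. Lemma 11 first makes the number of distinct rows polynomial in the inverse density.

The exponent comes from the following lemma, which adapts the classical count of three-edge paths in graphs without six-cycles. Let $B$ be any set of one-entries of $A$. Write $B(y)$ for the columns joined to row $y$ by $B$, and $B(k)$ for the rows joined to column $k$. Their weights are the *$B$-degrees*. Put $\theta_0=1/400$. A row $y'$ *represents* a row $y$ if
$$\nu\{k\in B(y):y'\sim k\}\ge\theta_0\,\nu(B(y))>0.$$
Representation of columns is defined symmetrically.

**Lemma 8.** *Let $A$ be hexagon-free, let $\mu,\nu$ have total mass at most one, and let $B$ have weight $b>0$. Then some row represents a set of rows of weight at least $c_0b^{3/2}$, or the same holds for columns. Here $c_0>0$ is absolute.*

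*Proof.* Let $\nu_y$ be $\nu$ conditioned on $B(y)$. For $h,k\in B(y)$, let $g_y(h,k)$ be the $\nu_y$-probability that a column is entrywise at least the product of columns $h$ and $k$. Define
$$K_y=\{k\in B(y):\mathbb E_{h\sim\nu_y}g_y(h,k)<1/200\},\qquad a=\nu_y(K_y).$$
Apply Lemma 4(1) to three independent columns drawn from $\nu_y$, on the event that all three lie in $K_y$. This gives $a^3\le3a/200$, so $a<1/8$. For $k\notin K_y$, we have $g_y(h,k)\ge\theta_0$ with probability at least $\theta_0$ over $h$.

Discard the entries $(y,k)\in B$ for which $k\in K_y$ or $\nu(B(y))<b/8$, and those satisfying one of the two transposed conditions. Each of the four conditions discards weight at most $b/8$, so weight at least $b/2$ remains.

Call a path $(h,y,k,x)$ in $B$, with repeated vertices allowed, *good* if both of the following hold:

- Every row $y'$ with $y'\sim h$ and $y'\sim k$ represents $y$.
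- Every column $k'$ with $x\sim k'$ and $y\sim k'$ represents $k$.

The first property follows from $g_y(h,k)\ge\theta_0$, and the second from its transpose. Under the product of the four weights, the good paths therefore have weight at least
$$(b/2)(\theta_0b/8)^2.\tag{3}$$

Let $t$ be the largest weight represented by one row or one column. Fix the endpoints $h,x$, and let $Y$ and $K$ be the sets of $y$ and $k$ that occur in good paths with these endpoints.

If $x\sim h$, then $x$ represents all of $Y$ and $h$ represents all of $K$. Hence $\mu(Y),\nu(K)\le t$.

If $x\not\sim h$, take two such paths with middle entries $(y_1,k_1)$ and $(y_2,k_2)$. By Lemma 4(2), we may assume $y_1\sim k_2$. Then $y_1$ represents $y_2$, and $k_2$ represents $k_1$. Of any two members of $Y$, equal or not, one thus represents the other. Hence $\mu(Y)^2\le2t\mu(Y)$, so $\mu(Y)\le2t$. Similarly, $\nu(K)\le2t$.

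Summing over the endpoints, the good paths have weight at most $4t^2$. Comparison with (3) proves the lemma. ∎

We also need a short inclusion–exclusion formula.

**Lemma 9.** *Let $u_1,\dots,u_T$ be rows of a hexagon-free matrix. Then*
$$\prod_i(1-u_i)=1+\sum_{i,j}a_{ij}u_iu_j\qquad\text{with}\qquad\sum_{i,j}|a_{ij}|\le\exp\big(C\log^2(T+1)\big).$$

*Proof.* We first show that, on any set of at most $2^s$ Boolean vectors of length at most $T$, the indicator of the zero vector agrees with a polynomial whose coefficients have absolute sum at most $(T+1)^s$. For $s=0$, a constant suffices.

For $s\ge1$, suppose that some coordinate $z_i$ is zero on at most half of the vectors. Use $(1-z_i)Q$, where $Q$ is given by induction on those vectors. Otherwise, every coordinate is one on fewer than half of the vectors. Use $1-\sum_iz_iQ_i$, where $Q_i$ agrees with $\prod_{j<i}(1-z_j)$ on the vectors with $z_i=1$. Both choices satisfy the bound.

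Apply this to the vectors $(u_i(k))_{i\le T}$ together with the zero vector. There are at most $(T+1)^2$ of them by Lemma 1, and the resulting polynomial has constant term one. By Lemma 4(1), every nonconstant monomial in the $u_i$ equals a product $u_iu_j$, possibly with $i=j$. ∎

**Lemma 10.** *Let $A$ be hexagon-free with probability weights, and let $N\ge2$. Then*
$$A(x,k)=R(x,k)+\sum_l a_l(x)\,b_l(k)\,M_l(x,k)\,W_l(x,k),$$
*where:*

1. *$R$ is Boolean and $|R|\le N^{-2/3+o(1)}$.*
2. *Each $M_l$ is hexagon-free, has $|M_l|\le2|A|$, and has at most $N$ distinct rows or at most $N$ distinct columns.*
3. *Each $W_l$ is a $4$-product, and $\sum_l\|a_l\|_\infty\|b_l\|_\infty\le N^{o(1)}$.*
4. *Rows that are equal in $A$ are equal in $R$, in every $M_l$ and in every $W_l$. The same holds for columns.*

*Proof.* Merge equal rows and equal columns, adding their weights. Undoing the merge at the end gives part 4. Set $q=C_1N^{-2/3}\log^2N$ for a large absolute constant $C_1$. If $q\ge1/2$, take $R=A$.

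Otherwise, set aside the rows and columns whose degree in $A$ is below $q$. Their ones have weight at most $2q$. Divide the other rows, and the other columns, into $\ell=O(\log(1/q))$ classes in which degrees differ by a factor of at most two.

For each pair of a row class and a column class, let $B$ initially consist of the ones in their submatrix. Repeat the following steps.

- While some row or column has $B$-degree in $(0,q)$, delete its entries from $B$.
- If $B$ has weight at most $q$, stop.
- Apply Lemma 8 within the submatrix. If it gives a row $y'$, assign $y'$ to every row $x$ that it represents, and delete from $B$ the entries $(x,k)$ with $y'\sim k$. If it gives a column, act symmetrically.

Over the whole process, the first step deletes weight at most $2q$. Each assignment multiplies a $B$-degree that is at least $q$ by at most $1-\theta_0$. Every row or column thus receives $O(\log(1/q))$ assignments. Each iteration makes assignments to weight at least $c_0q^{3/2}$, so there are $O(q^{-3/2}\log(1/q))$ iterations.

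Over all pairs of classes, each row or column receives at most $T=O(\log^3N)$ representatives. The total number of representatives is $O(q^{-3/2}\log^3(1/q))$, which is at most $N-1$ when $C_1$ is large.

Obtain $U_i$ from $A$ by replacing each row with its $i$-th representative, or with zero if it has none. Define $V_i$ in the same way for columns. A representative has at most twice the degree of the row or column it replaces, so these matrices satisfy part 2. Put
$$R=A\circ\prod_{i\le T}(1-U_i)\circ\prod_{i\le T}(1-V_i),$$
with entrywise products. Every entry deleted in the third step is zero in $R$. Hence $|R|\le2q+3q\ell^2$, which proves part 1.

Expand the first product row by row, and the second column by column, using Lemma 9. The constant term contributes $A$. There are at most $(T^2+1)^2$ other terms. Each is a product of $A$, one to four of the matrices $U_i,V_i$, a row coefficient and a column coefficient. Take one of the $U_i,V_i$ in the term as $M_l$, and collect the other matrices in $W_l$. All coefficients are at most $\exp(C\log^2(T+1))=N^{o(1)}$, which proves part 3. ∎

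**Lemma 11.** *For every $c\in(0,1]$ there is $C_0\ge1$ such that the following holds. Let $A$ be hexagon-free with probability weights, and let $0<\zeta\le1/2$. Then $A=A'+\sum_j\pm E_j$, where $A'$ and all $E_j$ are hexagon-free, $A'$ has at most $\zeta^{-C_0}$ distinct rows, and*
$$|A'|\le3|A|,\qquad\sum_j|E_j|^c\le\zeta.$$

*Proof.* We choose $\sigma_1,\sigma_2,\sigma_3\in(0,1)$ below. Lemma 1 gives a set $X_0$ of $O(\sigma_1^{-2})$ rows such that columns agreeing on $X_0$ differ on weight at most $\sigma_1$. It also gives a set $K_0$ of $O(\sigma_2^{-2})$ columns that meets every set $\{k:x\sim k,\ r\not\sim k\}$ of weight above $\sigma_2$.

Classify columns by their entries in $X_0$, and rows by their entries in $K_0$. There are $n_1=O(\sigma_1^{-4})$ column classes and $n_2=O(\sigma_2^{-4})$ row classes. Define
$$v(k)=\{r\in X_0:r\sim k\},\qquad u(x)=\{r\in X_0:\text{every }h\in K_0\text{ with }x\sim h\text{ has }r\sim h\}.$$
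Both are constant on classes. Write $Z_v$ for the column class with value $v$. We split the entries into three regions.

*Region $v(k)\not\subseteq u(x)$.* Fix a row class and a column class in this region. There are $r\in X_0$ and $h\in K_0$ such that $r\not\sim h$, every row $x$ of the class has $x\sim h$, and every column $k$ of the class has $r\sim k$. By Lemma 4(2), the supports of the columns within this submatrix are nested.

Group these columns by $\lfloor\mu(\text{support})/\sigma_3\rfloor$, and let $k^-$ have the smallest support in the group of $k$. Within a group, $A(x,k)-A(x,k^-)$ equals $A(x,k)$ on the rows between the smallest and largest supports, and it vanishes on the other rows. These sets of rows are disjoint for different groups. The submatrix is therefore $A(x,k^-)$ plus a direct sum of submatrices of $A$, and this direct sum has density at most $\sigma_3$.

*Region $v(k)\subsetneq u(x)$.* For each $v$, this region is a rectangle with columns $Z_v$. For a row $x$ in it, choose $r\in u(x)\setminus v$. The ones of this row lie in $\{k:x\sim k,\ r\not\sim k\}$, a set that misses $K_0$. The rectangle thus contributes density at most $\sigma_2$.

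*Region $v(k)=u(x)$.* This region consists of blocks $X_v\times Z_v$ with disjoint rows and disjoint columns. In each block fix $k_v\in Z_v$ and proceed as follows.

- Discard the rows with $x\not\sim k_v$. Their ones have weight at most $\sigma_1\nu(Z_v)$. Among the remaining rows, every column has zeros of weight at most $\sigma_1$.
- Discard the rows whose zeros in $Z_v$ have weight above $\sqrt{\sigma_1}\,\nu(Z_v)$. These rows have weight at most $\sqrt{\sigma_1}$.
- In what remains, choose a maximal family of zeros $(x_i,k_i)$ such that $x_i\sim k_j$ for $i\ne j$. It has at most two members. Discard every row with a zero in some $k_i$ and every column with a zero in some $x_i$.

By maximality, the surviving rectangle $Y_v\times Z'_v$ consists of ones. The rest of the block is the union of $(X_v\setminus Y_v)\times Z_v$ and $Y_v\times(Z_v\setminus Z'_v)$. The ones in each have weight at most $4\sqrt{\sigma_1}\,\nu(Z_v)$. Taking direct sums over $v$ gives two hexagon-free matrices, each of density at most $4\sqrt{\sigma_1}$.

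Combining the regions, we have $A=A_0+\sum_jE_j$. Here $A_0$ consists of the entries $A(x,k^-)$ in the first region and the rectangles $Y_v\times Z'_v$ in the third. The $E_j$ are hexagon-free and satisfy
$$\sum_j|E_j|^c\le2(4\sqrt{\sigma_1})^c+n_1\sigma_2^c+n_1n_2\sigma_3^c.$$
Choose $\sigma_1,\sigma_2,\sigma_3$, in this order, as powers of $\zeta$ that make the right side at most $\zeta/4$. The exponents depend only on $c$.

Row $x$ of $A_0$ is determined by whether $x\in\bigcup_vY_v$ and by the entries of row $x$ of $A$ in $K_0$ and in the columns $k^-$. There are at most $n_1n_2(1+1/\sigma_3)$ columns $k^-$. By Lemma 1, these data divide the rows into at most $\zeta^{-C_0}$ classes.

Choose one row from each class with probability proportional to $\mu$. For any matrix $M$, let $M^*$ be obtained by replacing each row with the chosen row of its class. Then $A_0^*=A_0$, and so
$$A=A^*+\sum_jE_j-\sum_jE_j^*.$$
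We have $\mathbb E|A^*|=|A|$, and Jensen's inequality gives $\mathbb E\sum_j|E_j^*|^c\le\zeta/4$. By Markov's inequality, some choice satisfies both $|A^*|\le3|A|$ and $\sum_j|E_j^*|^c\le3\zeta/4$. Take $A'=A^*$. ∎

*Proof of Theorem 2.* A Boolean matrix with $G$ distinct rows, or $G$ distinct columns, has rank at most $G$ and weighted Frobenius norm at most one. It therefore has $\gamma\le\sqrt G$.

Let $\alpha\le1/2$ be the infimum of the exponents $a$ such that, for every $T$, all $T$-products of size at most $n$ have $\gamma=O_{T,a}(n^a)$. Suppose for contradiction that $\alpha=1/6+2c$ with $c>0$. Take $C_0$ from Lemma 11 and set
$$\theta=\frac c{12C_0},\qquad\beta=\alpha(1-\theta).$$
Then $1/6+c\le\beta<\alpha$. We prove the following statement by induction on $T$.

> $(*_T)$ For every $J$ there is $C$ with the following property. If $W$ is a $T$-product and $W'$ is a $J$-product with at most $G$ distinct rows, on the same index sets of size at most $n$, then
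> $$\gamma(W\circ W')\le C\log^T(en)\,n^\beta G^\theta.$$

Taking $W'$ to be all ones will then give $\alpha\le\beta$, a contradiction. Constants below may depend on $T$, $J$ and $c$.

For $T=0$, put $a=\beta/(1-2\theta)>\alpha$. Then
$$\gamma(W')\le\min\big(\sqrt G,Cn^a\big)\le CG^\theta n^\beta.$$

Now assume $(*_T)$, and consider $A_1\circ W\circ W'$ with one additional hexagon-free factor $A_1$. By Lemma 5, it suffices to treat $n\times n$ matrices with uniform weights $\mu,\nu$ and to prove $\|A_1\|_*\le C\Lambda$, where
$$\|M\|_*=\|M\circ W\circ W'\|_{\mu,\nu},\qquad\Lambda=\log^T(en)\,n^\beta G^\theta.$$
This is a seminorm in $M$. Multiplying $M(x,k)$ by $a(x)b(k)$ increases it by a factor of at most $\|a\|_\infty\|b\|_\infty$.

**Step 1: a bound for sparse factors.** Let $J_0=\lceil C_0/c\rceil$. Suppose $R$ is Boolean with at most $N$ distinct rows or at most $N$ distinct columns. Let $W''$ be a $4J_0$-product with at most $\kappa$ distinct rows. We claim that
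$$\|R\circ W''\|_*\le C\Lambda\,\kappa^\theta\,|R|^{1/2}N^{1/3-c}.\tag{4}$$

We may assume $N\le n$. Consider the case of rows; the case of columns is identical. Split the classes of equal rows of $R$ into at most $2N$ parts, each with at most $2n/N$ rows. On a part $Y$, the support of $R$ is a rectangle $Y\times K_Y$. Apply $(*_T)$ on this rectangle, with $W'\circ W''$ in place of $W'$. Its contribution is at most
$$C\sqrt{\mu(Y)\nu(K_Y)}\;\Lambda\,\kappa^\theta N^{-\beta}.$$
By the Cauchy–Schwarz inequality, $\sum_Y\sqrt{\mu(Y)\nu(K_Y)}\le\sqrt{2N|R|}$. Since $1/2-\beta\le1/3-c$, this proves (4).

**Step 2: reduction to few distinct rows.** Let $\Phi$ be the maximum of $\|A\|_*/|A|^c$ over the finitely many nonzero hexagon-free $n\times n$ matrices. Let $A$ attain it, and put $p=|A|$ and $\tau=2/p$. Apply Lemma 11 with $\zeta=p^c/2$. It gives a hexagon-free $A'$ with density at most $3p$ and at most $\kappa=\tau^{C_0}$ distinct rows, such that
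$$\Phi p^c=\|A\|_*\le\|A'\|_*+\Phi p^c/2.\tag{5}$$

**Step 3: repeated decomposition.** Put $N_j=\tau^{3/2+jc}$ for $0\le j\le J_0$, so that $N_{J_0}\ge\kappa$. Start with $A'$ at level $J_0$. At each level $j\ge1$, apply Lemma 10 with $N=N_{j-1}$ to each current matrix. Keep its remainder $R$, and pass each $M_l$ to level $j-1$, carrying along $W_l$ and the row and column coefficients.

This writes $A'$ as a sum of terms $a(x)b(k)(R\circ W'')(x,k)$ with $\sum\|a\|_\infty\|b\|_\infty\le\tau^{o(1)}$. Each $W''$ is a $4J_0$-product. By Lemma 10(4), it has at most $\kappa$ distinct rows. There are two kinds of terms.

- The matrix $R$ is a remainder from level $j\ge1$. It has at most $N_j$ distinct rows or columns, and its density is at most $N_{j-1}^{-2/3}\tau^{o(1)}$. Hence
$$|R|^{1/2}N_j^{1/3-c}\le N_{j-1}^{-c}\,\tau^{c/3+o(1)}\le\tau^{-7c/6+o(1)}.$$
- The matrix $R$ is one that reached level zero. It has at most $N_0$ distinct rows or columns, and its density is at most $3\cdot2^{J_0}p$. Hence
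$$|R|^{1/2}N_0^{1/3-c}\le C\tau^{-3c/2}.$$

Since $\kappa^\theta=\tau^{c/12}$, inequality (4) gives
$$\|A'\|_*\le C\Lambda\,\tau^{-13c/12+o(1)}\le C\Lambda p^c.$$
Together with (5), this yields $\Phi\le C\Lambda$. Therefore $\|A_1\|_*\le C\Lambda$, which proves $(*_{T+1})$ and the theorem. ∎

## Appendix D: Proof of Theorem 3

*Proof of Theorem 3.* Let $\Sigma$ be the signed $n\times n$ biadjacency matrix given by Lemma 2.

**The family.** Each coordinate ranges over $X=[n]\times\{\pm1\}$. For $y\in[n]$ and $s\in\{\pm1\}$, define
$$h_{y,s}=\{(x,s\Sigma_{xy}):\Sigma_{xy}\ne0\}.$$
Let $\mathcal F$ consist of the subsets of $X^d$ whose section on every line is an intersection of such sets, where the empty intersection is $X$. This is a convexity.

Suppose that points $z_0,\dots,z_g$ on a line are shattered. Then there are sets $h_0,\dots,h_g$ of the above form with $z_i\in h_j$ exactly when $i\ne j$. Since $g\ge2$, any two of the points lie in a common set, so they have different indices $x$. Any two of the sets share a point, so they have different indices $y$. These indices form a crown of order $g+1$ in the original graph, a contradiction. Thus $\mathrm{LVC}(\mathcal F)\le g$.

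**Random members of the family.** For $\xi\in[-1,1]^n$, define
$$\phi_\xi(x,b)=\frac{b\,(\Sigma\xi)_x}{2\sqrt{Dd}}.$$
Under the uniform distribution on $X$, this function has mean zero and $\|\phi_\xi\|_2^2\le1/d$. Since $\sqrt{Dd}\ge n$, we also have $|\phi_\xi|\le1/2$.

Choose $y$ uniformly, and then choose $s$ with conditional mean $-\xi_y(2n-D)/(2\sqrt{Dd})$, which lies in $[-1,1]$. With $\omega=1-D/(2n)$, a direct calculation gives
$$\Pr[z\notin h_{y,s}]=\omega\,(1+\phi_\xi(z))\qquad(z\in X).$$

Given $\zeta_1,\dots,\zeta_d\in[-1,1]^n$, form a random box $\prod_i(X\setminus h_i)$ by drawing the $h_i$ independently in this way, with parameters $\zeta_i$. Draw a Poisson number of independent boxes with mean $\omega^{-d}$, and let $F$ be the complement of their union. Every section of the complement of one box is either $X$ or some $h_i$. Hence $F\in\mathcal F$, and
$$\Pr[z\in F]=e^{-U(z)},\qquad U(z)=\prod_i\big(1+\phi_{\zeta_i}(z_i)\big).\tag{6}$$

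**The distributions.** For $\boldsymbol\xi=(\xi_1,\dots,\xi_d)\in\{\pm1\}^{nd}$ and $0<\lambda\le1/2$, let $P_{\boldsymbol\xi}$ have density
$$L_{\boldsymbol\xi}(z)=\prod_i\big(1+\lambda\phi_{\xi_i}(z_i)\big)$$
with respect to the uniform distribution on $X^d$. It is a product distribution. Its Kullback–Leibler divergence from the uniform distribution is at most $\sum_i\lambda^2\|\phi_{\xi_i}\|_2^2\le\lambda^2$.

The direct sum of $d$ copies of $\Sigma$ has squared Frobenius norm $ndD$ and squared operator norm at most $4D$. Lemma 3 and a greedy choice give a set $\Xi\subseteq\{\pm1\}^{nd}$ with $|\Xi|\ge\frac12e^{c_2nd}$, for an absolute $c_2>0$, whose distinct members satisfy
$$\sum_i\|\phi_{\xi_i}-\phi_{\xi_i'}\|_2^2\ge1/16.\tag{7}$$

**Separation.** Let $f_1,\dots,f_d$ be independent with mean zero, $|f_i|\le1/2$ and $\mathbb Ef_i^2\le1/d$. For complex $|w|\le1$, we have $\mathbb E|1+wf_i|^4\le1+9/d$. The polynomial $\prod_i(1+wf_i)$ therefore has $L_4$ norm below $10$ on the unit disk. By Cauchy's formula, so does each of its coefficients. Thus, for $0\le w\le1/2$,
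$$\Big\|\prod_i(1+wf_i)-1\Big\|_4\le20w,\qquad\Big\|\prod_i(1+wf_i)-1-w\sum_if_i\Big\|_4\le20w^2.\tag{8}$$

Fix distinct $\boldsymbol\xi,\boldsymbol\xi'\in\Xi$, and put $V(z)=\frac12\sum_i(\phi_{\xi_i}-\phi_{\xi_i'})(z_i)$. By (7), $1/64\le\|V\|_2^2\le1$. Use $\zeta_i=a(\xi_i-\xi_i')/2$ in (6), where $0<a\le1/2$. For $U\ge0$, Taylor's theorem gives $|e^{-U}-e^{-1}(2-U)|\le(U-1)^2/2$. Combining this with (8), we obtain, with errors measured in $L_2$,
$$L_{\boldsymbol\xi}-L_{\boldsymbol\xi'}=2\lambda V+O(\lambda^2),\qquad e^{-U}=e^{-1}(1-aV)+O(a^2).$$
The first function has mean zero, so
$$\mathbb E_F\big[P_{\boldsymbol\xi'}(F)-P_{\boldsymbol\xi}(F)\big]=2e^{-1}a\lambda\|V\|_2^2+O(a^2\lambda+a\lambda^2).$$
Fix $a$ to be a small absolute constant. For every $\lambda\le a$, the right side is at least $c_3\lambda$ with $c_3>0$ absolute. Hence some $F\in\mathcal F$ separates the two distributions by at least $c_3\lambda$.

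Set $\lambda=3\varepsilon/c_3$, which is at most $a$ when $\varepsilon_0$ is small. An $\varepsilon$-accurate estimate on all of $\mathcal F$ then identifies $\boldsymbol\xi\in\Xi$. If the learner succeeds with probability at least $1/2$, Fano's inequality gives
$$m\lambda^2+\log2\ge\tfrac12\log|\Xi|.$$
For $d\ge d_0$, this implies $m\ge c\,nd/\varepsilon^2$. ∎

*Proof of Corollary 1.* Choose a prime $q\in[d^{1/5}/2,\,d^{1/5}]$. Consider the incidence graph between the points of $\mathbb F_q^3$ and the affine lines with directions $(1,t,t^2)$, $t\in\mathbb F_q$. This is the graph of Wenger (1991). It is $q$-regular and has $q^3$ vertices on each side.

A six-cycle would be a triangle whose sides have three distinct, linearly dependent directions. The Vandermonde determinant rules this out. Apply Theorem 3 with $g=2$, $n=q^3$ and $D=q$. Since $n^2/D=q^5\le d$ and $nd\ge d^{8/5}/8$, the lower bound follows. Theorem 1 gives the matching upper bound. ∎
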